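# Provable limits of neural approximation with oscillatory activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine, up to a fixed power, the number of neurons that deep networks with sine activation need to approximate smooth functions. For accuracy $\epsilon$, this number lies between two powers of $\log(1/\epsilon)$. The lower bound holds at every depth and for unrestricted real weights, although these networks have infinite VC dimension. It persists when non-smooth activations such as ReLU are added, and a single infinitely differentiable target attains it. The proof rests on a quantitative equidistribution theorem for the pre-activations of a network. This theorem also extends the Turán–Nazarov inequality from sums of sines to networks of arbitrary depth.

## 1 Introduction

Universal approximation theorems [4, 11] guarantee that large networks can approximate any continuous function, but they do not say how large a network must be. For ReLU, this question is well understood: on smoothness classes, the required size is a power of $1/\epsilon$ [17].

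Wavelet methods give error estimates for other activation functions. Building on [15], Hur, Lim and Lim [8] obtained the rate $N^{-1/2}$ for a class that includes oscillatory functions, and a perturbed estimate for non-smooth ones. They emphasize two goals. One is a convergence analysis that accounts for depth and size. The other is a theory for piecewise-smooth and oscillatory activations, such as the sine of [18].

Depth changes the problem considerably when the activation oscillates. Networks that use sine and ReLU and have $W$ weights approximate Lipschitz functions with error $e^{-c\sqrt W}$ [21]. With sine and arcsine, one fixed architecture reaches every accuracy [19]. It is therefore not evident that sine networks obey any lower bound.

The standard tools do not provide one. Bounds on the VC dimension [1, 9] are unavailable, since two nested sine neurons fit arbitrary data on a finite subset of $[0,1]$ to any accuracy [20]. Covering arguments require a bound on the weights; see [12] for recent results of this kind. Yarotsky asked whether sine networks of fixed size can be dense in $C([0,1])$ [19], and conjectured that they cannot [20]. He proved this for one layer of sine neurons, and for two layers when the second contains a single neuron. We know of no published lower bound for general sine networks with unrestricted weights.

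Our main result is such a bound, and it is optimal up to a power. It applies to *piecewise trigonometric* activation functions, which consist of finitely many pieces built from polynomials and the sine (Definition 2.2). Examples are $\sin t$, $t+\sin^2t$, ReLU and its powers, and the step function. The windowed waves $(1-\|x\|^2)_+^3\cos(\tau\cdot x)$, which are of the type studied in [8], are also included.

**Theorem 1.1.**

(i) *There are an absolute constant $C$ and a function $f\in C^\infty([0,1])$ with the following property. For every finite family $\mathcal A$ of piecewise trigonometric activation functions there is $a\ge2$ such that, for all $d,n\ge1$, every output $\Psi$ of an $\mathcal A$-network with $n$ neurons satisfies*
$$|\Psi(x)-f(x_1)|>2^{-(an)^C}$$
*on a subset of $[0,1]^d$ of measure at least $1/2$.*

(ii) *Let $0<\alpha\le1$ and $0<\epsilon<1/2$. Every function in the unit ball of $C^\alpha([0,1]^d)$ can be approximated uniformly within $\epsilon$ by a $\{\sin\}$-network with at most $C_{d,\alpha}\log^2(1/\epsilon)$ neurons.*

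Suppose that $\mathcal A$ is as in (i) and contains the sine. Let $N(\epsilon)$ be the least number of neurons that gives $L^p$-error $\epsilon$ on the unit ball of $C^\alpha([0,1]^d)$. For all $\alpha>0$, $1\le p\le\infty$ and small $\epsilon$, the theorem yields
$$c_1\big(\log(1/\epsilon)\big)^{1/C}\le N(\epsilon)\le c_2\big(\log(1/\epsilon)\big)^{2}.\tag{1.1}$$
Thus oscillation reduces the required size by exactly one exponential. The conjectured failure of density corresponds to the weaker statement that no fixed size suffices. Part (ii) adapts known bit-extraction constructions [1, 16, 21]; our contribution is part (i).

The same analysis limits how well a sine network can be localized.

**Theorem 1.2.** *There is an absolute constant $C$ such that every output $F$ of a $\{\sin,t^2\}$-network with one input and $s\ge2$ neurons satisfies*
$$\sup_I|F|\le\Big(\frac{2|I|}{|E|}\Big)^{2^{s^C}}\sup_E|F|$$
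*for every bounded interval $I$ and every measurable $E\subset I$ of positive measure.*

For sums of sines, the Turán–Nazarov inequality [13] gives this with an exponent linear in $s$. At arbitrary depth the exponent must be at least $2^s$. Indeed, if $\varrho(t)=\sin(\pi t/2)$, then $1-\varrho^{\circ s}$ vanishes to order $2^s$ at $t=1$.

Our proof separates fast oscillation from slow oscillation. The fast pre-activations are shown to behave like independent random angles. This part follows the scheme of Green and Tao for nilsequences, in which a failure of equidistribution lowers a dimension [5] or simplifies a filtration [6]. The remaining slow networks are controlled by finitely many derivatives at one point. Here we use the link between valency and Taylor coefficients, as in [14], and we treat unbounded weights algebraically, in the spirit of [3].

Section 2 introduces the networks and the classical tools. Section 3 establishes the structure theorem for sine networks and proves Theorem 1.2. Section 4 proves Theorem 1.1(i), and Section 5 concludes. The construction for Theorem 1.1(ii) is given in the appendix.

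## 2 Preliminary

### 2.1 Neural networks

**Definition 2.1.** Let $\mathcal A$ be a finite family of real functions of one or several variables. An *$\mathcal A$-network of size $n$* is a list of at most $n$ neurons $v_j=\sigma_j(\theta_j)$. Here $\sigma_j\in\mathcal A$, and the *pre-activation* $\theta_j$ is an affine function of the input and of $v_1,\dots,v_{j-1}$. An *output* is any real affine function of the input and the neurons.

This covers every feedforward architecture, including skip connections and the vector-to-scalar neurons of [8].

**Definition 2.2.** A *sine network* is a $\{\sin,t^2\}$-network. Its *phases* are the pre-activations of its sine neurons. It is *$T$-tame* on a set if every phase has oscillation $\operatorname{osc}=\sup-\inf$ at most $T$ there.

A Borel function $\sigma$ is *piecewise trigonometric* if there are finitely many outputs $g_1,\dots,g_B$ of sine networks, called its *branches*, such that $\sigma(y)\in\{g_1(y),\dots,g_B(y)\}$ for every $y$.

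Tameness does not bound the weights: the phase $h^{-3}(\sin hx-hx)$ stays bounded on $[0,1]$ as $h\to0$.

A product of two outputs costs two squaring neurons. By the chain rule, the derivatives of all outputs in a fixed direction are outputs of a network four times as large, with the same tameness.

**Convention.** We write $s\ge2$ for the size of the sine network under study. The symbol $\kappa$ denotes a number $2^{s^C}$, where $C$ is an absolute constant that may change at each occurrence. This form is preserved if $s$ is replaced by a fixed power of $s$, or if $\kappa$ is raised to the power $s^{O(1)}$. Hence a fixed step that replaces a bound $T$ by $T^\kappa$ may be repeated $s^{O(1)}$ times. The bounds $T,U$ are always at least $2$, and $\|\cdot\|$ is the supremum norm.

### 2.2 Periodic networks and equidistribution

**Definition 2.3.** A *periodic network* is a sine network with input $(x,z)\in[0,1]\times\mathbb R^m$, $m\le s$, in which $z$ enters only through summands $l\cdot z$, $l\in\mathbb Z^m$, of the phases. Tameness, norms and the uniform probability $\mathbb P$ refer to the box $[0,1]\times[0,2\pi]^m$.

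A *system* is a periodic network with outputs $\Theta=(\Theta_1,\dots,\Theta_m)$ whose neurons form consecutive, possibly empty, groups $0,\dots,m$. We require that group $j$ uses no $z_i$ with $i>j$, and that $\Theta_j$ uses only $x$ and the groups before $j$. The *trajectory* of the system is the curve $Z:[0,1]\to\mathbb R^m$ defined recursively by
$$Z_j(x)=\Theta_j\big(x,Z_1(x),\dots,Z_{j-1}(x)\big).$$

In a $T$-tame periodic network, each phase is $l\cdot z$ plus a function periodic in $z$. Both $|l|$ and the oscillation of this function are at most $T^\kappa$.

**Definition 2.4.** A complex function $\rho$ on $[0,1]\times\mathbb R^m$ is *$T$-regular* if it is bounded by $T$, is $T$-Lipschitz, and is $2\pi N$-periodic in each $z_j$ for some positive integer $N\le T$. Its mean is denoted by $\langle\rho\rangle$. A curve $Z$ is *$T$-equidistributed* if
$$\Big|\int_0^1\rho(x,Z(x))\,dx-\langle\rho\rangle\Big|\le\frac1T\qquad\text{for all $T$-regular }\rho .$$

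A rational vector $l$ has *height* at most $T$ if $Nl$ is an integer vector of length at most $T$ for some positive integer $N\le T$. Reflecting evenly in $x$ and taking Fejér means, we can approximate a $T$-regular function uniformly within $1/(4T)$ by a finite sum
$$\sum c_{p,l}\,e^{i(px+l\cdot z)},\qquad\text{with }|p|,\ \operatorname{height}(l),\ \sum|c_{p,l}|\le T^\kappa.\tag{2.1}$$

### 2.3 Two classical theorems

The first statement follows from [10, §1.4] by subdividing the intervals.

**Theorem 2.5 (Khovanskii).** *Consider $q$ real equations in $y_1,\dots,y_q$, each a polynomial of degree at most $D$ in the $y_i$, $e^{y_i}$, $\cos y_i$ and $\sin y_i$. Restrict each unknown that occurs under a sine or cosine to an interval of length $T\ge1$. Then there are at most $2^{Cq^2}(D+1)^{Cq}T^q$ solutions with nonzero Jacobian, where $C$ is absolute.*

**Theorem 2.6 (Cartwright; see [7, Chapter 2]).** *If $h(t)=\sum a_kt^k$ is holomorphic in the unit disc and takes each value at most $K$ times, then $\max_{|t|\le1/2}|h|\le C_K\max_{k\le K}|a_k|$.*

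## 3 Sine-based neural approximation

### 3.1 Main results

We first state that tame networks behave like polynomials. It is essential that the constants are polynomial in $T$ and independent of the weights.

**Proposition 3.1.** *There is an integer $K\le\kappa$, depending only on $s$, such that every output $G$ of a $T$-tame sine network of size $s$ on $[0,1]$ satisfies*
$$\|G\|\le(T/|E|)^\kappa\sup_E|G|\qquad(E\subset[0,1],\ |E|>0),\tag{3.1}$$
$$\|G^{(k)}\|\le k!\,T^{\kappa(k+1)}\|G\|\qquad(k\ge0),\tag{3.2}$$
$$\|G\|\le T^\kappa\max_{k\le K}|G^{(k)}(0)|.\tag{3.3}$$

The proof is given in Section 3.2. From now on, fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

**Corollary 3.2.** *Let $G\not\equiv0$ be an output of a $T$-tame periodic network of size $s$, and let $0<\delta<1$. Then, with $\eta=(\delta/T)^\kappa$,*
$$\|\nabla G\|\le T^\kappa\|G\|,\qquad\mathbb P\big(|G|\le2\eta\|G\|\big)\le\delta/2.\tag{3.4}$$
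*Moreover, for a sufficiently large $\kappa$, every $(T/\delta)^\kappa$-equidistributed curve $Z$ satisfies*
$$\int_0^1\chi\Big(\frac{G(x,Z(x))}{\eta\|G\|}\Big)dx\le\delta.\tag{3.5}$$

*Proof.* The gradient bound is (3.2) on segments parallel to the axes. For the second bound we use the ray argument of [2]. Take polar coordinates at a maximum point of $|G|$. A set of probability at least $\delta/2$ occupies a fraction at least $\delta/(2m+2)$ of some segment from this point to the boundary of the box, and (3.1) applies on that segment. Finally, $\chi(G/(\eta\|G\|))$ is $(T/\delta)^\kappa$-regular with mean at most $\delta/2$, which gives (3.5). ∎

The next proposition, proved in Section 3.3, says that integer relations are the only obstruction to equidistribution. No bound is assumed on the size of $\Theta$.

**Proposition 3.3.** *For a $T$-tame system of size $s$, either the trajectory is $T$-equidistributed, or there is a nonzero $l\in\mathbb Z^m$ with $|l|\le T^\kappa$ and $\operatorname{osc}(l\cdot\Theta)\le T^\kappa$.*

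Removing these relations one at a time gives our structure theorem.

**Theorem 3.4.** *Fix $\lambda=2^{s^{C}}$ with $C$ absolute. Let $F$ be an output of any sine network of size $s$ on $[0,1]$, and let $0<\epsilon\le1/8$. Then there is $T\in[1/\epsilon,\epsilon^{-\kappa}]$ such that*
$$F(x)=G(x,Z(x)),$$
*where $G$ is an output of a $T$-tame periodic network of size $s$ and $Z$ is $T^\lambda$-equidistributed.*

*Proof.* Replace the $j$th sine neuron by $\sin z_j$, and let $\Theta_j$ be the affine expression that was its phase. This gives a $2\pi$-tame system and an output $G$ with $F(x)=G(x,Z(x))$. Start with $T=1/\epsilon$.

If $Z$ is $T^\lambda$-equidistributed, we stop. Otherwise, Proposition 3.3, applied with $T^\lambda$, gives $l\neq0$ such that $|l|$ and the oscillation of $g=l\cdot\Theta$ are at most $T^\kappa$. Let $j$ be the last index with $l_j\ne0$. Then $g$ uses only the groups before $j$, and $l\cdot Z=g$ on the trajectory. Substitute
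$$z_i=l_jz_i'\quad(i\ne j),\qquad z_j=\frac g{l_j}-\sum_{i<j}l_iz_i',$$
put $\Theta_i'=\Theta_i/l_j$ for $i\ne j$, and merge groups $j-1$ and $j$.

The result is a $T^\kappa$-tame system with the same number of neurons and one variable fewer. Its trajectory is $(Z_i/l_j)_{i\ne j}$, so the representation of $F$ persists. We replace $T$ by $T^\kappa$ and repeat. Equidistribution is automatic for $m=0$, so there are at most $s$ repetitions. ∎

*Proof of Theorem 1.2.* By an affine change of the input, assume $I=[0,1]$. We may also assume $F\not\equiv0$. Apply Theorem 3.4 with $\epsilon=|E|/8$ and with $\lambda$ so large that (3.5) holds for $\delta=1/T$. Then
$$\big|\{x:|F(x)|\le T^{-\kappa}\|G\|\}\big|\le\epsilon .\tag{3.6}$$
Hence some point of $E$ satisfies $|F|>T^{-\kappa}\|G\|\ge T^{-\kappa}\|F\|$. Since $T\le(8/|E|)^\kappa$, the theorem follows. ∎

### 3.2 Proof of Proposition 3.1

We allow complex weights in this subsection. An *exponential network* has input $t\in\mathbb C$, at most $2s$ neurons, and one affine output. Each neuron is $L(t)^2$ or $\exp(L(t)-L(0))$, where $L$ is a complex affine function of $t$ and the earlier neurons.

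Fix the type of each neuron, and collect all weights in $w\in\mathbb C^p$, where $p\le(2s+2)^2$. Let $h_1,\dots,h_\nu$ be the exponents $L-L(0)$ in order, followed by the output. Call a polynomial or Laurent polynomial *small* if its degree is at most $\kappa$ and its coefficients are integers of modulus at most $2^\kappa$. Each $h_j$ is a small polynomial in $w,t,e^{h_1},\dots,e^{h_{j-1}}$. By the chain rule, for $K\le\kappa$ the entries of
$$J(w)=\big(h_j^{(k)}(0)\big)_{j\le\nu,\ 0\le k\le K}$$
are small polynomials in $w$.

**Lemma 3.5.** *There is $K\le2^{Cs^2}$ with the following property. If $J$ is bounded on a set of weights, then the $h_j$ are bounded on every disc, uniformly over that set.*

*Proof.* Write $h_j(t)=c$ as a system of equations for $t$ and the earlier pre-activations, and separate real and imaginary parts. Simple roots give solutions with nonzero Jacobian, and multiple roots split when $c$ is perturbed. By Theorem 2.5, a nonconstant $h_j$ takes each value at most $K=2^{Cs^2}$ times in any disc where $|h_1|,\dots,|h_{j-1}|\le1/2$. If these functions are bounded by $M$ instead, the same holds with a number depending only on $s$ and $M$.

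Assume that the lemma holds for $h_1,\dots,h_{j-1}$. They vanish at $0$, so they are bounded by $1/2$ on a fixed small disc. Theorem 2.6 on that disc bounds every Taylor coefficient of $h_j$, uniformly in the weights. A second application, on an arbitrarily large disc, completes the induction. ∎

This lemma gives no explicit bound. We use it only to remove singularities in the following quantitative statement.

**Lemma 3.6.** *Let $G$ be an output of a real sine network of size $s$, and let $x_0\in[0,1]$. Suppose that $|\theta^{(k)}(x_0)|\le T$ for all phases $\theta$ and $1\le k\le K$. Then, for all complex $t$ within distance $T^{-\kappa}$ of $[0,1]$,*
$$|G(t)|\le T^\kappa\max_{k\le K}|G^{(k)}(x_0)|.$$

*Proof.* By homogeneity, it suffices to bound $|G(t)|$ by $T^\kappa$ when the maximum is at most $1$. Translate $x_0$ to $0$. Express each sine neuron through the two exponentials $e^{\pm i(\theta-\theta(0))}$. This gives an exponential network with weights $w^0$ such that $J(w^0)$ has entries of modulus at most $T$. All its exponents are purely imaginary for real $t$.

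*Step 1: bounded coordinates for the weights.* Put $\tilde w_i=w_i$ if $|w_i^0|\le1$, and $\tilde w_i=1/w_i$ otherwise. Let $\mathcal W\subset\mathbb C^p$ be the domain of $\tilde w$, and let $X\subset\mathbb C^q$ be the Zariski closure of the image of $(\tilde w,J)$. It is irreducible of dimension $p$ and contains a copy of $\mathcal W$ as a Zariski open subset. We have $q\le\kappa$ and, by Bézout's theorem, $\deg X\le\kappa$.

Choose $p$ linear forms with no common zero on the part of $X$ at infinity. This can be done successively. Each form must not vanish identically on any of the at most $\deg X$ components left by its predecessors, and some form $\sum_i\tau^iy_i$ with an integer $1\le\tau\le q\deg X$ does so.

These forms define a finite, hence proper and surjective, map $X\to\mathbb C^p$. Its restriction $\Pi:\mathcal W\to\mathbb C^p$ has the following properties.

- Its components are algebraically independent small Laurent polynomials, and $|\Pi(w^0)|\le T^\kappa$.
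- The map $J$ is bounded wherever $\Pi$ is bounded.
- Over the complement of an algebraic hypersurface, $\Pi$ is a covering with at most $\kappa$ sheets.

*Step 2: a common denominator.* For each $i$, the functions $\Pi_1,\dots,\Pi_p,w_i$ satisfy a nonzero small polynomial relation. To see this, let $D$ bound their degrees. Their $L^{p+1}$ monomials with exponents below $L$ lie in a space of dimension at most $(3(p+1)DL)^p$. So these monomials are dependent for some $L\le\kappa$, and Cramer's rule bounds the coefficients.

The relation must involve $w_i$. Let $A_i(\Pi)$ be its leading coefficient in $w_i$. Then $|A_i(\Pi)|\max(1,|w_i|)\le T^\kappa$ whenever $\Pi$ lies in the unit polydisc about $\Pi(w^0)$. A suitable power $A$ of $\prod_iA_i$ is therefore a nonzero small polynomial such that, for these $w$,
$$|A(\Pi(w))\,h_j(w,t)|\le T^\kappa\quad\text{if }|t|\le2\text{ and }\operatorname{Re}h_1,\dots,\operatorname{Re}h_{j-1}\le1.\tag{3.7}$$

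*Step 3: removing the denominator.* Fix a real $t_0$ with $|t_0|\le1$, and write $\zeta=(\Pi(w),t)$. For $r\le1$, let $\Delta_r$ be the polydisc of radius $r$ about $\zeta^0=(\Pi(w^0),t_0)$. Let $\Omega_r$ be the component of its preimage in $\mathcal W\times\mathbb C$ that contains $(w^0,t_0)$. Suppose that $\operatorname{Re}h_i\le1$ on $\Omega_r$ for all $i<j$.

Off a hypersurface, $\Omega_r\to\Delta_r$ is a covering with $N\le\kappa$ sheets. Form the product over a fibre,
$$P(\zeta,Y)=\prod\big(Y-h_j(w,t)\big).$$
By Step 1 and Lemma 3.5, $h_j$ is bounded on $\Omega_r$. Hence the coefficients of $P$ extend holomorphically to $\Delta_r$. By continuity, $P(\zeta,h_j)=0$ on all of $\Omega_r$.

Let $M(\zeta)$ be the largest modulus of a root of $P(\zeta,\cdot)$. Then $\log M$ is plurisubharmonic, and $|A|M\le T^\kappa$ by (3.7). The lexicographically leading coefficient of $A$ is a nonzero integer and is unchanged by translation. Jensen's formula, applied to one variable at a time, thus shows that the mean of $\log|A|$ over any torus of polyradius $r/2$ is at least $\deg A\cdot\log(r/2)$. The sub-mean value inequality gives
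$$M(\zeta)\le M_0:=(T/r)^\kappa\qquad(\zeta\in\Delta_{r/2}).\tag{3.8}$$

Now let $r'<r/2$, and let $Y$ be a value of $h_j$ on $\Omega_{r'}$. The function $P(\cdot,Y)$ is bounded by $(2M_0)^N$ on $\Delta_{r/2}$ and has a zero in $\Delta_{r'}$. By the Schwarz lemma,
$$|P(\zeta^0,Y)|\le4(2M_0)^Nr'/r\le(2N)^{-N}$$
for a suitable $r'=(r/T)^\kappa$. Thus $Y$ lies within $1/(2N)$ of one of the $N$ roots of $P(\zeta^0,\cdot)$. The connected set $h_j(\Omega_{r'})$ therefore has diameter at most $1$. If $h_j$ is an exponent, it is purely imaginary at $(w^0,t_0)$, and so $\operatorname{Re}h_j\le1$ on $\Omega_{r'}$.

Starting from $r=1$, we reach the output $h_\nu=G$ after at most $2s$ such steps, with $r\ge T^{-\kappa}$. Since $\Omega_{r/2}$ contains $(w^0,t)$ for $|t-t_0|<r/2$, the bound (3.8) proves the lemma. ∎

*Proof of Proposition 3.1.* Let $\eta>\sup_E|G|$. Consider $G\pm\eta$ and the derivatives of orders $1,\dots,K+1$ of $G$ and of all phases. Each is a polynomial of degree at most $\kappa$ in $x$, the pre-activations, and the sines and cosines of the phases. Theorem 2.5, applied at a small regular value, shows that each has at most $T^\kappa$ sign changes.

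Cut $[0,1]$ at all these points. One of the resulting intervals, $I$, meets $E$ in measure at least $|E|T^{-\kappa}$. On $I$ we have $|G|\le\eta$, and the derivatives of order at most $K$ are monotone.

If $h'$ is monotone and $|h|\le M$ on $[x-r,x+r]$, then $|h'(x)|\le2M/r$. Iterating with $r=|I|/(2K)$, we obtain at the midpoint $x_0$ of $I$
$$|G^{(k)}(x_0)|\le(4K/|I|)^k\eta,\qquad|\theta^{(k)}(x_0)|\le(4K/|I|)^kT\qquad(1\le k\le K).$$
Lemma 3.6, with $(T/|E|)^\kappa$ in place of $T$, now gives (3.1).

For $E=[0,1]$, the same lemma bounds $|G|$ by $T^\kappa\|G\|$ within distance $T^{-\kappa}$ of $[0,1]$. Cauchy's estimate gives (3.2). Finally, apply (3.2) to each $\theta-\theta(0)$ and use Lemma 3.6 with $x_0=0$ to obtain (3.3). ∎

### 3.3 Proof of Proposition 3.3

Fix a $T$-tame system and put $b=z-\Theta(x,z)$. One may think of $b$ as a perturbation of the biases; the trajectory is the set $b=0$. For a subspace $W\subset\mathbb R^m$, call two points *$W$-equivalent* if they have the same $x$ and their values of $b$ differ by an element of $W$.

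For $U\ge T$, a chain $0=W_0\subsetneq\dots\subsetneq W_r=\mathbb R^m$ is a *$U$-flag* if, for every $k\ge1$:

- $W_k$ is spanned by integer vectors of length at most $U$;
- the values of $\Theta$ at $W_k$-equivalent points differ by a vector within distance $U$ of $W_{k-1}$.

Since $\Theta_j$ depends only on $x,z_1,\dots,z_{j-1}$, the spaces $\operatorname{span}(e_{m-k+1},\dots,e_m)$ form a $T$-flag. The next lemma arranges the system in levels according to any given flag.

**Lemma 3.7.** *For every $U$-flag there are an invertible integer matrix $V$ with entries at most $U^\kappa$ in modulus, levels $k(j)\in\{1,\dots,r\}$, and coordinates $(x,y)$ with the following properties. Write $y^{>k}$ for $y$ with all entries of level at most $k$ replaced by zero.*

(a) *The columns of $V$ of level at most $k$ span $W_k$. We have $b=V(y-\Xi(x,y))$, where $\Xi_j$ depends only on $(x,y^{>k(j)})$. In particular, $y=\Xi$ on the trajectory, and two points are $W_k$-equivalent exactly when they have the same $(x,y^{>k})$.*

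(b) *The components of $V^{-1}\Theta-\Xi$ are $U^\kappa$-regular.*

(c) *One $U^\kappa$-tame periodic network in $(x,y)$, of size $(m+1)s$, has among its outputs all $\Xi_j$ and all $G(x,y^{>k})$, $0\le k\le r$. Here $G$ is any output of the system, written in the new coordinates.*

(d) *A function that is $U'$-regular in one coordinate system is $U'U^\kappa$-regular in the other, and has the same mean.*

*Proof.* Choose an integer basis of each $W_k$ whose vectors have distinct first nonzero positions. Cramer's rule keeps the entries below $U^\kappa$. The set of these positions grows with $k$. Retain the vectors whose positions are new at step $k$, and give them level $k$. Ordered by position, they form a lower triangular matrix $V$.

Define $z=z(x,y)$ by
$$z=V(y+Q-\Xi),\qquad Q(x,y)=V^{-1}\Theta(x,z(x,y)),\qquad\Xi_j(x,y)=Q_j(x,y^{>k(j)}).\tag{3.9}$$
This is a recursion in $j$. The functions $z_1,\dots,z_{j-1}$ determine $Q_j$ and $\Xi_j$ as functions of $x,y_1,\dots,y_{j-1}$, periodic in $y$, and these in turn determine $z_j$. The formula for $b$ is immediate. The description of equivalence follows from it by downward induction on the level, which proves (a).

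The points $(x,y)$ and $(x,y^{>k(j)})$ are $W_{k(j)}$-equivalent, and the $j$th row of $V^{-1}$ annihilates $W_{k(j)-1}$. The flag condition therefore gives $|Q_j-\Xi_j|\le U^\kappa$.

For (c), take one copy of the original network for each of the inputs $(x,z(x,y^{>k}))$, $0\le k\le r$, and order the neurons by groups. Since $\Xi_j(x,y^{>k})=Q_j(x,y^{>\max(k,k(j))})$, formula (3.9) expresses every input through earlier neurons of these copies. The resulting network is periodic because $V$ is an integer matrix. It is $U^\kappa$-tame because $|z-Vy|\le U^\kappa$.

Now (3.4) gives (b). The map $y\mapsto y+Q-\Xi$ is triangular with unit diagonal and commutes with translations by $2\pi\mathbb Z^m$. It preserves volume, and both it and its inverse are $U^\kappa$-Lipschitz, jointly with $x$. Periods are multiplied by at most $|\det V|$ under the change of coordinates. This proves (d). ∎

We always apply this lemma to the original system. Consequently, network sizes do not accumulate in the iteration below. Integrals with respect to $x$ are taken along the trajectory.

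**Lemma 3.8.** *There is $\kappa_0=2^{s^C}$ with the following property. Suppose that a $T$-tame system has a $T^{\kappa_0}$-equidistributed trajectory, and that an output $\Phi$ satisfies $|\int_0^1e^{i\Phi}dx|\ge1/T$. Then $\operatorname{osc}(\Phi+l\cdot\Theta)\le T^\kappa$ for some rational $l$ of height at most $T^\kappa$.*

*Proof.* A *stage with bound $U$* consists of a $U$-flag, an index $0\le a\le r$, and a real function $\Gamma$ such that:

- (S1) $\Gamma$ is constant on $W_a$-equivalence classes;
- (S2) $\Gamma-\Phi-l\cdot\Theta$ is $U$-regular for some $l$ of height at most $U$;
- (S3) $|\int_0^1e^{i\Gamma}dx|\ge1/U$.

The coordinate flag, with $a=0$ and $\Gamma=\Phi$, is a stage with bound $T$. We show that each stage either gives the conclusion or leads to a stage with bound $U^\kappa$. In the new stage, either $\dim W_a$ is larger, or $W_a$ is unchanged and $\sum_k\operatorname{codim}W_k$ is smaller.

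There are thus at most $(m+1)^3$ stages, and $U\le T^\kappa$ throughout. We use only $U^\kappa$-equidistribution, with exponents independent of $\kappa_0$, so $\kappa_0$ can be fixed at the end. We work in the coordinates of Lemma 3.7.

*Step 1: absorbing regular terms.* Suppose that $\Gamma=\Gamma'+\rho$, where $\rho$ is real, is $U^\kappa$-regular, and depends only on $(x,y^{>a})$. Approximate $e^{i\rho}$ as in (2.1), and recall that $y=\Xi$ on the trajectory. We find that
$$\Gamma'+px+\mu\cdot\Xi\tag{3.10}$$
satisfies (S3) with bound $U^\kappa$, for some $|p|\le U^\kappa$ and some $\mu$ of height at most $U^\kappa$ supported in the levels above $a$. It satisfies (S2) with bound $U^\kappa$ by Lemma 3.7(b). Note that $\mu\cdot\Xi$ depends only on $(x,y^{>a+1})$.

By (S1) and (S2), we may take $\Gamma'=(\Phi+l\cdot\Theta)(x,y^{>a})$. Hence we may assume that $\Gamma$ is an output of the network in Lemma 3.7(c), with (S2) and (S3) holding for the bound $U^\kappa$.

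*Step 2: passing to a new stage.* For $k>a$, let $\Xi^k$ be the vector of the $\Xi_j$ of level $k$, and put $\Xi^a=\Gamma$. Each $\Xi^k$ depends only on $(x,y^{>k})$. Let $R=U^\kappa$ be large enough for Steps 3 and 4, whose other constants do not depend on $R$.

Suppose that, for some $a\le k<r$, a nonzero integer vector $u$ supported in level $k+1$ satisfies
$$|u|\le R,\qquad\|\partial_u\Xi^k\|\le R.\tag{3.11}$$
Put $W'=W_k+\mathbb RVu$. Two $W'$-equivalent points agree above level $k+1$, and differ by a multiple of $u$ in level $k+1$. By periodicity, their values of $\Xi^k$ differ by at most $2\pi R$. Their values of $\Xi^{k+1},\dots,\Xi^r$ coincide.

If $k>a$, replace $W_k$ by $W'$, deleting a repetition if one occurs. By Lemma 3.7(b), this gives a $U^\kappa$-flag. The sum of the codimensions decreases.

If $k=a$, insert $W'$ into the flag if it is not already there, and make it the new $W_a$. The flag conditions persist because $W_a\subset W'\subset W_{a+1}$ in the old numbering. Let $\Gamma'$ be the average of $\Gamma(x,y+tu)$ over $0\le t\le2\pi$. By (3.11) and (3.4), both $\partial_u\Gamma$ and its gradient are bounded by $U^\kappa$. So $\Gamma-\Gamma'$ is $U^\kappa$-regular. The function (3.10), formed in the old coordinates, is constant on $W'$-equivalence classes and gives the new stage.

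Now assume that (3.11) never holds. If $a=r$ and $\|\partial_x\Gamma\|\le R$, then $\operatorname{osc}\Gamma\le R$, and (S2) proves the lemma.

In every remaining case, $\|\partial_x\Xi^r\|>R$. For $a<r$ this follows from equidistribution. Otherwise $e^{i(y_j-\Xi_j(x))}$, with $j$ of level $r$, would be a $U^\kappa$-regular function of mean zero that equals $1$ on the trajectory. We show that these remaining cases contradict (S3).

*Step 3: each level is much faster than the next.* Differentiation along the trajectory is given by
$$\mathcal D=\partial_x+\sum_{k(j)>a}\omega_j\partial_{y_j},\qquad\omega_j=\mathcal D\Xi_j,$$
where the $\omega_j$ are defined downward in the level. Put $\omega^k=\mathcal D\Xi^k$, $\Lambda_k=\|\omega^k\|$ and $\Lambda_{r+1}=1$. The first derivatives of the $\Xi^k$ and the components of the $\omega^k$ are outputs of one $U^\kappa$-tame periodic network of size $s^{O(1)}$. Hence Corollary 3.2 applies to their linear combinations.

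We claim that
$$\Lambda_k\ge RU^{-\kappa}\Lambda_{k+1}\qquad(a\le k\le r).\tag{3.12}$$
This is known for $k=r$. Let $k<r$, and assume it for the larger indices. Write $\phi$ for the variables of level $k+1$, and $\bar x=(x,y^{>k+1})$. Then $\omega^{k+1}$ depends only on $\bar x$.

By (3.4) and Fejér approximation, there is $L=U^\kappa$ with the following property. Each output $H(\bar x,\phi)$ of the above network has a Fourier coefficient in $\phi$ such that
$$|\widehat H(\bar x,\xi)|\ge\|H\|/L,\qquad|\xi|\le L,\tag{3.13}$$
for one fixed $\xi$ and a set of $\bar x$ of probability at least $1/L$. The last assertion holds because this coefficient is $U^\kappa\|H\|$-Lipschitz in $\bar x$.

Let $\alpha$ be the unit vector in the direction of $\omega^{k+1}$ at a point where its length is $\Lambda_{k+1}$. Dirichlet's theorem gives an integer $1\le q\le U^\kappa$ and an integer vector $u$ with $|q\alpha-u|\le1/(2L)$. Then $0<|u|\le U^\kappa\le R$. Since (3.11) fails, some component $H$ of $\partial_u\Xi^k$ has $\|H\|\ge R/s$.

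Choose $\xi$ for this $H$. Its Fourier coefficient contains the factor $\xi\cdot u$, so $|\xi\cdot u|\ge1$. It follows that $|\xi\cdot\alpha|\ge1/(2q)$, and hence $\|\xi\cdot\omega^{k+1}\|\ge\Lambda_{k+1}/(2q)$. By (3.4), some $\bar x$ satisfying (3.13) also satisfies
$$|\xi\cdot\omega^{k+1}(\bar x)|\ge U^{-\kappa}\Lambda_{k+1}.$$

The induction hypothesis and (3.4) give
$$\mathcal DH=\omega^{k+1}(\bar x)\cdot\nabla_\phi H+O\big(U^\kappa\Lambda_{k+2}\|H\|\big).$$
Taking the Fourier coefficient at $\xi$, we obtain, for large $R$,
$$\|\mathcal DH\|\ge\big(U^{-\kappa}\Lambda_{k+1}-U^\kappa\Lambda_{k+2}\big)\|H\|\ge RU^{-\kappa}\Lambda_{k+1}.$$
On functions of $(\bar x,\phi)$, the operator $\mathcal D$ commutes with $\partial_u$. Thus $\mathcal DH$ is a component of $\partial_u\omega^k$, and $\|\mathcal DH\|\le U^\kappa\Lambda_k$ by (3.4). This proves (3.12).

*Step 4: non-stationary phase.* Let $\psi=\mathcal D\Gamma$. By (3.12) and (3.4),
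$$\|\psi\|=\Lambda_a\ge RU^{-\kappa},\qquad\|\mathcal D\psi\|\le U^\kappa\Lambda_{a+1}\Lambda_a\le U^\kappa\Lambda_a^2/R.$$
Let $2\delta=U^{-\kappa}$ be the current lower bound in (S3). By (3.5) and Lemma 3.7(d), there is $\eta=U^{-\kappa}$ such that $\chi_0=\chi(\psi/(\eta\Lambda_a))$ satisfies $\int_0^1\chi_0\,dx\le\delta$. Integration by parts gives
$$\Big|\int_0^1(1-\chi_0)e^{i\Gamma}dx\Big|\le\frac{2}{\eta\Lambda_a}+\frac{C\|\mathcal D\psi\|}{(\eta\Lambda_a)^2}\le\frac{U^\kappa}R<\delta .$$
This contradicts (S3) and completes the proof. ∎

*Proof of Proposition 3.3.* Put $T_m=T$ and $T_{j-1}=T_j^{\kappa_1}$, with $\kappa_1=2^{s^C}$ sufficiently large. All $T_j$ are at most $T^\kappa$.

Suppose that $Z$ is not $T$-equidistributed. Let $j\ge1$ be the least index for which $(Z_1,\dots,Z_j)$ is not $T_j$-equidistributed. By (2.1), there is a character $e^{i(px+l\cdot z)}$ in these variables whose integral along the trajectory differs from its mean by at least $T_j^{-\kappa}$. Here $|p|$ and the height of $l$ are at most $T_j^\kappa$.

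The first $j-1$ coordinates are $T_{j-1}$-equidistributed. Hence $l_j\ne0$, and the mean is zero. Apply Lemma 3.8 to the subsystem formed by the groups before $j$, with $\Phi=px+l\cdot\Theta$ and with $T_j^\kappa$ in place of $T$. We obtain $l'$ of height at most $T^\kappa$, supported in the indices below $j$, such that $\operatorname{osc}((l+l')\cdot\Theta)\le T^\kappa$. The vector $l+l'$ is nonzero, and clearing its denominators proves the proposition. ∎

## 4 Networks with piecewise trigonometric activation functions

We now prove the lower bound. The first step shows that a small finite family approximates Lipschitz targets as well as all sine networks of a given size do.

**Lemma 4.1.** *For $0<\epsilon\le1/8$, there is a set $\mathcal N$ of at most $\epsilon^{-\kappa}$ continuous functions on $[0,1]$ with the following property. Let $F$ be an output of any sine network of size $s$, and let $f:[0,1]\to[-1,1]$ be $1$-Lipschitz. Then some $g\in\mathcal N$ satisfies*
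$$\big|\{|F-f|\le\epsilon\}\big|\le\epsilon+\big|\{|g-f|\le3\epsilon\}\big|.\tag{4.1}$$

*Proof.* Write $F(x)=G(x,Z(x))$ as in Theorem 3.4, with $\lambda$ sufficiently large. If $\|G\|>2T^\kappa$, with the exponent from (3.6), then the left side of (4.1) is at most $\epsilon$.

Otherwise $\chi((G-f)/\epsilon)$ is $T^\kappa$-regular by (3.4). Equidistribution then bounds the left side by $\epsilon+\mathbb P(|G-f|\le2\epsilon)$. By Fubini's theorem, there is a fixed $z$ such that it is at most
$$\epsilon+\big|\{x:|G(x,z)-f(x)|\le2\epsilon\}\big|.$$

The function $G(\cdot,z)$ belongs to the class $\mathcal G$ of outputs of $\epsilon^{-\kappa}$-tame networks of size $s$ that are bounded by $\epsilon^{-\kappa}$. It remains to find a uniform $\epsilon$-net for $\mathcal G$.

Let $K$ be the integer of Proposition 3.1 for size $2s$. By (3.2), the vectors $(g^{(k)}(0))_{k\le K}$, $g\in\mathcal G$, lie in a cube of side $\epsilon^{-\kappa}$. The difference of two members of $\mathcal G$ is an output of a tame network of size $2s$. By (3.3), two members are within $\epsilon$ of each other if their vectors differ by at most $\epsilon^{\kappa}$. Since $K\le\kappa$, subdividing the cube gives a net with at most $\epsilon^{-\kappa}$ elements. ∎

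We construct a target that no sine network approximates, even on a set of exponentially small measure. This leaves room for a union bound over the branches of non-smooth activations.

*Proof of Theorem 1.1(i).* For $s\ge2$ and a large absolute integer $c$, put
$$M_s=2^{s^c},\qquad h_s=2^{-s^{2c}},\qquad\gamma_s=4^{-s},\qquad\epsilon_s=\gamma_sh_s/12 .$$
Choose a nonnegative $\varphi\in C_c^\infty(-1,1)$ with $\sum_{i\in\mathbb Z}\varphi(x-i)=1$. Let $t_{s,i}$ be independent and uniform on $[-1,1]$, and define
$$f(x)=\sum_{s\ge2}h_s\sum_{i=0}^{M_s}t_{s,i}\,\varphi(M_sx-i).$$
Since $\sum_sh_sM_s^k<\infty$ for every $k$, the function $f$ is smooth. For large $c$, it is $1$-Lipschitz and bounded by $1$.

Fix $s$ and a member $g$ of the set $\mathcal N$ associated with $s$ and $\epsilon_s$. Condition on all coefficients $t_{s',i}$ with $s'\ne s$. Let $X_i$ be the fraction of $[(i-1)/M_s,i/M_s]$ on which $|g-f|\le3\epsilon_s$. At each point, one of the two relevant translates of $\varphi$ is at least $1/2$. Therefore
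$$\mathbb EX_i\le6\epsilon_s/h_s=\gamma_s/2 .$$

The $X_i$ with even $i$ are independent, and so are those with odd $i$. By Hoeffding's inequality, the event $|\{|g-f|\le3\epsilon_s\}|>\gamma_s$ has probability at most $2e^{-M_s\gamma_s^2/4}$. For large $c$, we have
$$2\epsilon_s^{-\kappa}e^{-M_s\gamma_s^2/4}\le4^{-s}\qquad(s\ge2).$$
Hence some realization of $f$ avoids all these events. By Lemma 4.1, for every $s\ge2$ and every output $F$ of a sine network of size $s$,
$$\big|\{|F-f|\le\epsilon_s\}\big|\le2\cdot4^{-s}.\tag{4.2}$$

Now choose an integer $a\ge2$ such that every member of $\mathcal A$ has at most $a$ branches, each computed by a sine network of size $a$. Put $s=an$. Selecting a branch at every neuron of the given $\mathcal A$-network produces at most $a^n\le2^s$ sine networks of size $s$. At each input, $\Psi$ agrees with one of their outputs.

Apply (4.2) to each of them on a line parallel to the first axis. On that line, the part of the cube where $|\Psi(x)-f(x_1)|\le\epsilon_s$ has measure at most $2^{1-s}\le1/2$. Since $\epsilon_s\ge2^{-s^C}$, Fubini's theorem completes the proof. ∎

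**Remark 4.2.** The finiteness of the number of branches cannot be dropped. The floor function has infinitely many constant pieces, and together with the sine it gives a universal network of fixed size [19, Theorem 3].

## 5 Conclusion

We have shown that deep networks with sine and piecewise polynomial activations need $(\log(1/\epsilon))^{\Theta(1)}$ neurons to approximate Hölder classes. The reason is that very fast phases equidistribute. They can be used to fit finite samples, but for approximation on an interval they can be replaced by constants.

Two questions remain open. First, we have not determined the exact exponent in (1.1), and our constant $C$ is far from optimized. Second, the lower bound covers piecewise polynomial envelopes, but not envelopes such as $e^{-\|x\|^2}$ or $|x|^{-\alpha}$, which [8] also allows. Our proof uses that the neurons are entire functions and that the exponentials have modulus one on the real line.

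## Appendix A. Proof of Theorem 1.1(ii)

Constants here may depend on $d$ and $\alpha$. Since $t^2=\lim_{h\to0}2h^{-2}(1-\cos ht)$ locally uniformly, two sine neurons compute a product to any accuracy on a bounded set [19]. We may therefore use products freely.

Extend the target $g$ to $\mathbb R^d$ by nearest-point projection onto the cube. Let $M=2^\ell$, and divide $[0,2)^d$ into cells of side $1/M$. Call a point *interior* if each coordinate has distance at least $1/(8M)$ from $M^{-1}\mathbb Z$.

*Reading the cell.* At an interior point, the signs of $\sin(2^i\pi x_j)$, $0\le i\le\ell$, determine the cell. These numbers have modulus at least $1/(4M)$. The odd map $\varrho(t)=\sin(\pi t/2)$ is increasing on $[-1,1]$ and satisfies
$$\varrho(t)\ge\sqrt2\,t\quad(0\le t\le1/2),\qquad1-\varrho(1-t)\le\tfrac54t^2 .$$
For any fixed $C$, therefore, $O(\ell)$ iterations of $\varrho$ compute each sign with error at most $2^{-2^{C\ell}}$. Convert the signs into bits $\beta_\nu$, $0\le\nu<d(\ell+1)$, and label the cell by $k=\sum_\nu2^\nu\beta_\nu$.

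*Storing the values.* Choose $c_k\in\{0,\dots,M-1\}$ so that $\sin(2\pi c_k/M)$ is within $2\pi/M$ of the value of $g$ at the centre of cell $k$. Put $\omega=2\pi\sum_kc_kM^{-k-1}$. Then $\sin(\omega M^k)$ is within $4\pi/M$ of that value, and
$$M^k=\prod_\nu\big(1+\beta_\nu(M^{2^\nu}-1)\big).$$
This product has Lipschitz constant $2^{2^{O(\ell)}}$ as a function of the $\beta_\nu\in[0,1]$, so the approximate bits suffice. With $O(\ell^2)$ neurons, we obtain an output that is bounded by $1$ and is within $O(M^{-\alpha})$ of $g$ at interior points.

*Covering the cell boundaries.* For $e\in\{0,1\}^d$, let $F_e$ be this output for the grid shifted by $-e/(2M)$. Put
$$w_0(t)=\tfrac12\big(1-\varrho^{\circ\ell}(\cos2\pi Mt)\big),\qquad w_1=1-w_0 .$$
The products $\prod_jw_{e_j}(x_j)$ form a nonnegative partition of unity. Each is $O(1/M)$ at points that are not interior for its own grid. Hence $\sum_eF_e(x)\prod_jw_{e_j}(x_j)$ approximates $g$ within $O(M^{-\alpha})$ on all of $[0,1]^d$. Taking $\ell$ to be a sufficiently large multiple of $\log(1/\epsilon)$ completes the proof. ∎
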